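# Sharp asymptotic limits for particle reconstruction from few noisy projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tomographic particle imaging leads to large linear systems with noisy data and a sparse, non-negative solution. We determine how many randomly placed particles can be located from ℓ ≥ 3 views, when the number $d$ of voxels per ray tends to infinity and the data carry Gaussian noise of size $d^{-\beta}$. In the first part, the non-zero matrix entries are independent random variables with a bounded density. For every fixed number of particles per pixel and all but countably many $\beta$, we find the exact fraction of particles that can be located. It is given by a load balancing formula and is approached by an extended and constrained sparsest-solution problem. In the second part, the entries are fixed, for instance equal to one, and the particle intensities have a bounded density. For $\beta<1/(\ell-2)$, the fraction is an explicit staircase function of $\beta$ and, away from its jumps, is attained in polynomial time. For three orthogonal views of a cube, varying intensities and $\beta<1/2$, the critical number of particles is $d^{3/2+\beta+o(1)}$.

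**Keywords:** particle tomography; inconsistent data; constraining strategies; sparsest solutions; recovery thresholds; load balancing

*AMS Subject Classifications:* 65F22; 60C05; 94A12

## 1. Introduction

In tomographic particle image velocimetry (TomoPIV) [6], a fluid is seeded with tracer particles and photographed by a few cameras. Discretizing the volume into $n$ voxels and the images into $m\ll n$ rays gives

$$b=\mathbf Ax^*+\sigma z, \tag{1}$$

where $x^*$ holds the particle intensities and $\sigma z$ is the measurement error. The resolution of the experiment improves with the number of particles. The basic design question is therefore how many of them can be located.

Nicola, Petra, Popa and Schnörr [11] treat such systems with two devices. *Extending* subtracts a correction $y$ from the right-hand side, and *constraining* keeps the iterates in a prescribed set. For particle volumes they combine a box constraint with hard thresholding, which gives the set $\mathcal X=(\{0\}\cup[\alpha,1])^n$. Their target is the sparsest solution, which for noisy data reads

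$$\min\|x\|_0\quad\text{such that}\quad x\in\mathcal X,\quad \|\mathbf Ax-b\|\le 2\sigma\sqrt m. \tag{2}$$

For three orthogonal views of a cube of side $d=64$ and a perturbed 0/1 matrix, they quote the working limit of $3d^2/(4\log(d/3))$ particles. Their theorems concern the convergence of iterations, and leave open when noisy data determine the particles.

The closest analyses [12–14] treat consistent data. In [13,14], uniqueness is studied by deleting the voxels on dark rays. For three views of a cube, the remaining system is overdetermined only up to order $d^{3/2}$ particles. Sharp transitions for tomographic matrices have also been observed numerically [10]. Limits under noise are known for matrices with independent entries. For Gaussian matrices and very sparse binary signals, recovery jumps from nothing to everything [15]. For sparse matrices, see [17] and [2], where the transition is identified when the number of signal entries per measurement diverges. In TomoPIV that number is bounded and the positions of the matrix entries are fixed.

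We answer the design question asymptotically in two settings. In both, particles are placed at random, there are $\ell$ views, rays have length $d\to\infty$, and the noise is Gaussian with $\sigma=d^{-\beta}$.

(i) For randomly perturbed entries, we find the optimal fraction of located particles at every fixed density and all but countably many $\beta$ (Theorem 2.4). It is approached by adding to (2) a sparse correction of the right-hand side.

(ii) For fixed entries, continuously distributed intensities and $\beta<1/(\ell-2)$, the optimal fraction is explicit and is attained in polynomial time, apart from a discrete set of $\beta$ (Theorem 3.3). We also find the critical exponent for vanishing densities.

Several ideas come from elsewhere. The limit formula is that of Hajek's load balancing problem [9], proved for graphs in [1] and for hypergraphs in [3]. Densest subgraphs and balanced loads govern recovery in graph matching [4,5], by a similar counting principle. Our polynomial-time algorithms are noisy relatives of verification decoding [16,18].

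Section 2 treats perturbed matrices and Section 3 fixed ones. In Section 4, we apply both to the geometry of [11].

## 2. The general recovery limit for perturbed matrices

We begin with notation. For a set $X$ of voxels, $N(X)$ is the set of rays meeting $X$. Two voxels are adjacent if they share a ray, which defines connected sets and components. For a set $E$ of rays, $\mathbf A_E$ and $b_E$ consist of the corresponding rows. The support of $x^*$ is $S$. Our *basic* assumptions are the following.

**(A1)** Each of $\ell\ge3$ views partitions the voxels into rays of $d$ voxels. Two distinct rays share at most one voxel. Thus $m=\ell n/d$ and $n\ge d^2$.

**(A2)** The matrix is known. For some fixed $a\in(0,1]$, we have $\mathbf A_{iv}\in[a,1/a]$ if voxel $v$ lies on ray $i$, and $\mathbf A_{iv}=0$ otherwise.

**(A3)** Each voxel belongs to $S$ independently with probability $\mu/d$. The intensities $x_v^*$, $v\in S$, are independent and identically distributed in $I=[\alpha,1]$, $\alpha>0$. Either $\alpha=1$, and we put $\kappa=0$, or they have a bounded density, and we put $\kappa=1$.

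**(A4)** The vector $z$ is standard Gaussian, $\sigma=d^{-\beta}$ with $\beta>0$, and $\mathbf A,x^*,z$ are independent.

Thus $\mu$ is the mean number of particles per pixel, and $k=\mu n/d$ is the mean number of particles. In this section we also assume:

**(P)** The non-zero entries of $\mathbf A$ are independent and have a common bounded density.

Unless stated otherwise, $\ell,\mu,\beta$ and the densities are fixed as $d\to\infty$. Asymptotic estimates of random quantities hold with probability tending to one. In particular, $|S|=k+o(k)$ and $\|z\|\le2\sqrt m$.

A *reconstruction* is a set $\hat S$ of voxels computed from $(\mathbf A,b)$, possibly with randomization. It *attains* the fraction $\rho$ if

$$|\hat S\setminus S|=o(k)\quad\text{and}\quad|\hat S\cap S|\ge\rho k-o(k).$$

We call $\rho$ the *recovery limit* if every smaller fraction is attained, while every reconstruction with $|\hat S|\le kd^{o(1)}$ satisfies $|\hat S\cap S|\le\rho k+o(k)$. The upper bound thus allows many false guesses for each correct one.

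For $\lambda>0$ and $T\subset S$, put

$$f_\lambda(T)=|T|-\lambda|N(T)|,\qquad F_\lambda=\max_{T\subset S}f_\lambda(T).$$

Consider the distributional equations

$$Y\overset{\rm law}=(1-U_1-\dots-U_{\ell-1})_+,\qquad U\overset{\rm law}=(\lambda-Y_1-\dots-Y_\xi)_+ . \tag{3}$$

Here $\xi$ is Poisson with mean $\mu$, subscripts denote copies, and all variables on the right are independent. Define

$$\Phi(\lambda)=\max\Big\{\Pr(U_1+\dots+U_\ell<1)-\frac{\ell\lambda}{\mu}\Pr(Y_1+\dots+Y_\xi>\lambda)\Big\}, \tag{4}$$

the maximum being over the solutions of (3). We call $\lambda$ *regular* if $\Phi$ is differentiable there, and then put

$$\rho(\lambda)=1-\Phi(\lambda)+\lambda\Phi'(\lambda). \tag{5}$$

**Proposition 2.1** *Under (A1) and (A3), the following are true.*

(i) *$F_\lambda/k\to\Phi(\lambda)$. Hence $\Phi$ is non-negative, non-increasing and convex, and all but countably many $\lambda$ are regular.*

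(ii) *If $\lambda$ is regular and $f_\lambda(T)\ge F_\lambda-o(k)$, then $|T|=(1-\rho(\lambda))k+o(k)$.*

*Proof* (i) Regard rays as vertices and particles as edges of size $\ell$. We use the following result of [3], where $F_\lambda$ appears as the total excess of the balanced loads over $\lambda$. Suppose that finite $\ell$-uniform hypergraphs converge locally to the Galton–Watson hypertree with Poisson($\mu$) degrees, and that their mean degrees tend to $\mu$. Then $F_\lambda$ divided by the number of edges tends to (4).

To check local convergence, explore a bounded neighbourhood of a ray. By (A1), each discovered ray meets the other discovered rays in $O(1)$ voxels. Those not yet examined are all empty with probability $1-O(1/d)$. The remaining $d-O(1)$ voxels carry an asymptotically Poisson($\mu$) number of particles. Explorations from two independent uniform rays are asymptotically independent for the same reason. This gives local convergence in probability.

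(ii) For every fixed $\lambda'$, the inequality $f_{\lambda'}(T)\le F_{\lambda'}$ gives

$$(\lambda'-\lambda)|N(T)|\ge F_\lambda-F_{\lambda'}-o(k).$$

Letting $\lambda'\to\lambda$ from both sides yields $|N(T)|=-\Phi'(\lambda)k+o(k)$. Now use $|T|=f_\lambda(T)+\lambda|N(T)|$. ∎

Our upper bounds rest on a standard change of measure.

**Proposition 2.2** *Let a signal have law $\pi$, let the data have conditional density $p(b|x)$, and let $q$ be any probability density. For each $b$, choose measurably at most $K$ disjoint sets of signals, called cells. The probability that the true signal lies in a cell $\mathcal C$ with*

$$\int_{\mathcal C}p(b|x)\,d\pi(x)<e^{-k}q(b)/K$$

*is at most $e^{-k}$.*

*Proof* This probability is the integral over $b$ of the sum of the left-hand sides over all such cells. The sum is at most $e^{-k}q(b)$. ∎

Let $\Gamma=I\cap\{1,1-\sigma,1-2\sigma,\dots\}$, so that $|\Gamma|\le2\sigma^{-\kappa}$. Vectors indexed by $X$ are extended by zero. Put

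$$Z(X,E)=\sum_{x\in\Gamma^X}\exp\big(-\|\mathbf A_Ex-b_E\|_1/\sigma\big). \tag{6}$$

Rounding $x\in I^X$ up to $\Gamma^X$ changes $\mathbf Ax$ by $O(\sigma|X|)$ in the 1-norm. Also, the noise density at $u$ is at most $\sigma^{-1}e^{-|u|/\sigma}$. Hence the density of $b_E$, given $\mathbf A$ and given that the support is $X$, satisfies

$$p(b_E|X)\le e^{O(|X|)}\sigma^{\kappa|X|-|E|}Z(X,E). \tag{7}$$

For a given $X$, let $D=S\setminus X$ be the set of missed particles and $t=|X\setminus S|$ the number of false ones. Define

$$\phi(X,E)=\min\big\{|N(Q\cup D)\cap E|-\kappa|Q| :\ X\setminus S\subset Q\subset X\big\}. \tag{8}$$

**Proposition 2.3** *Under (A1)–(A4) and (P), there is a constant $c$ such that, for all $X$ and $E$ and all large $d$,*

$$\mathbb E[Z(X,E)\mid x^*,z]\le(c\log d)^{|X|+|E|}\,\sigma^{\phi(X,E)}. \tag{9}$$

*Consequently,*

$$\sum_{|X|\le2k}\ \sum_E d^{-|X\setminus S|+\beta\phi(X,E)}Z(X,E)\le d^{o(k)}. \tag{10}$$

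*Proof* Let $w=\lceil\log_2(1/\sigma)\rceil$. For $x\in\Gamma^X$, put $h=x-x^*$ and

$$Q_j=\{v\in X:|h_v|\ge\alpha2^{-j}\},\qquad 0\le j<w.$$

These sets increase with $j$ and contain $X\setminus S$. There are at most $(w+1)^{|X|}$ such chains. Fix one.

If $v\in X$ lies in exactly $n_v$ sets of the chain, then $|h_v|\le2^{n_v+1}\sigma$. This leaves at most $(5\cdot2^{n_v})^\kappa$ choices for $x_v$.

If a ray $i$ lies in exactly $m_i\ge1$ of the sets $N(Q_j\cup D)$, it contains a voxel with $|h_v|\ge\alpha2^{m_i-1}\sigma$. Integrating over $\mathbf A_{iv}$ gives

$$\mathbb E\exp(-|(\mathbf Ax-b)_i|/\sigma)=O(2^{-m_i}),$$

which also holds for $m_i=0$. The rows are independent, so the chain contributes at most $e^{O(|X|+|E|)}$ times $2$ to the power

$$\kappa\sum_{v\in X}n_v-\sum_{i\in E}m_i=\sum_{j<w}\big(\kappa|Q_j|-|N(Q_j\cup D)\cap E|\big)\le-w\phi(X,E).$$

Since $1\le2^w\sigma<2$ and $|\phi|\le|X|+|E|$, this proves (9).

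There are $2^m$ sets $E$, and $\sum_Xd^{-|X\setminus S|}\le2^{|S|}e^{n/d}$. For $|S|\le2k$, the left side of (10) therefore has conditional expectation at most $(\log d)^{O(k)}$. Markov's inequality completes the proof. ∎

Put

$$\omega=1+\kappa\beta,\qquad\theta=\beta/\omega. \tag{11}$$

Informally, describing a particle takes $\omega\log_2d$ bits, while a ray supplies $\beta\log_2d$ bits. A ray is thus worth $\theta$ particles. This suggests the following extension of (2).

**Algorithm 1** Extended and constrained sparsest solution

*Initialization:* $0<\lambda<\theta$.

*Main step:* minimize $\|x\|_0+\lambda\|y\|_0$ over $x\in\mathcal X$ and $y\in\mathbb R^m$ subject to $\|\mathbf Ax-(b-y)\|\le2\sigma\sqrt m$. Return the support of $x$.

**Theorem 2.4** *Suppose that (A1)–(A4) and (P) hold, and let $\theta^*=\inf\{\lambda:\Phi(\lambda)=0\}$.*

(i) *For every regular $\lambda<\theta$, Algorithm 1 attains $\rho(\lambda)$.*

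(ii) *If $\theta$ is regular, the recovery limit is $\rho(\theta)$.*

(iii) *If $\theta>\theta^*$, the support of any solution of (2) attains the fraction $1$. If $\theta<\theta^*$, no reconstruction does.*

*Proof* If $Q$ attains the minimum in (8), then $T=(Q\cap S)\cup D$ satisfies $D\subset T\subset S$ and

$$\phi(X,E)\ge|N(T)\cap E|-\kappa t-\kappa|T\setminus D|. \tag{12}$$

(i) Remove from $x^*$ a set maximizing $f_\lambda$, and let $y$ be the projection data of the removed part. This is a feasible pair of cost $|S|-F_\lambda$. It therefore suffices to treat all feasible pairs $(x,y)$ of cost at most $|S|-F_\lambda+o(k)$.

Let $X$ be the support of $x$, and $E$ the set of rays on which $y$ vanishes. Feasibility and rounding give $Z(X,E)\ge e^{-O(k)}$. By (10), $\beta\phi(X,E)\le t+o(k)$. Since $\kappa+1/\beta=1/\theta$, inequality (12) yields

$$\|y\|_0\ge|N(T)|-t/\theta-\kappa|T\setminus D|-o(k).$$

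As $\|x\|_0=|S|-|D|+t$, the cost is at least

$$|S|-f_\lambda(T)+(1-\lambda/\theta)\,t+(1-\kappa\lambda)|T\setminus D|-o(k).$$

Both coefficients in parentheses are positive. Hence $t$, $|T\setminus D|$ and $F_\lambda-f_\lambda(T)$ are all $o(k)$. Proposition 2.1(ii) gives $|X\cap S|=\rho(\lambda)k+o(k)$.

(ii) By convexity, $\rho(\lambda)\to\rho(\theta)$ as regular $\lambda$ increase to $\theta$. So only the upper bound remains.

Let $|\hat S|\le kd^{o(1)}$, and condition on $\mathbf A$ and on any randomization. Divide the signals whose support $X$ has at most $2k$ elements into cells according to $|X|$ and $X\cap\hat S$. There are $d^{o(k)}$ cells.

Let $q$ be the density of $\mathbf A\bar x+u$, defined as follows. The entries of $\bar x$ are independently non-zero with probability $1/d$, and then uniform on $\Gamma$. The entries of $u$ are independent of these and of each other, with density

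$$\tfrac14\big(\sigma^{-1}e^{-|u|/\sigma}+e^{-|u|}\big).$$

Let $T^*$ maximize $f_\theta$. To bound $q(b)$ from below, keep only the $\bar x$ obtained by rounding the restriction of $x^*$ to $S\setminus T^*$. Use the second term of the density on $N(T^*)$ and the first term elsewhere. This gives

$$q(b)\ge e^{-O(k)}d^{-\omega|S\setminus T^*|}\sigma^{-m+|N(T^*)|}=e^{-O(k)}\sigma^{-m}d^{-\omega|S|+\omega F_\theta}. \tag{13}$$

Let $E$ be the set of all rays. By (7) and (10), the integral in Proposition 2.2 over the true cell is at most

$$d^{o(k)}\sigma^{-m}d^{-\omega|S|}\max_Xd^{\,t-\beta\phi(X,E)}, \tag{14}$$

where $X$ ranges over the supports in that cell. Take a maximizing $X$. Since $|X|=|S|$, we have $t=|D|$, and (12) gives

$$t-\beta\phi(X,E)\le\omega f_\theta(T)-|T\setminus D|.$$

Comparing (13) with (14) through Proposition 2.2, we obtain

$$\omega\big(F_\theta-f_\theta(T)\big)+|T\setminus D|=o(k). \tag{15}$$

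The set $D$ is disjoint from $\hat S$, because $X\cap\hat S=S\cap\hat S$. Hence $|\hat S\cap S|\le|S|-|T|+o(k)$, and Proposition 2.1(ii) gives the bound.

(iii) If $\theta>\theta^*$, choose $\lambda$ between them. It is regular, with $\rho(\lambda)=1$ and $F_\lambda=o(k)$. A solution of (2), together with $y=0$, has cost at most $|S|$, so the proof of (i) applies.

If $\theta<\theta^*$, we use (15), which does not require regularity. It shows that $\hat S$ misses at least $|T|-o(k)\ge\Phi(\theta)k-o(k)$ particles. ∎

Algorithm 1 is a combinatorial search. We next give a polynomial-time algorithm. Say that $X$ *fits on* $E$ if some $x\in I^X$ satisfies

$$\|\mathbf A_Ex-b_E\|_1\le\sigma(\log d)^{2/3}.$$

For $X$ and $E$ of bounded size, this is a linear program of bounded size, and it has two properties.

**(F1)** If $X$ fits on $E$, then $Z(X,E)\ge d^{-o(1)}$.

**(F2)** If $X\subset S$ contains every particle on the rays of $E$, then $X$ fits on $E$, except with probability smaller than every power of $1/d$.

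The first follows by rounding, and the second from the Gaussian tail bound.

**Algorithm 2** Local verification

*Initialization:* $0<\lambda<\theta$ and $L\in\mathbb N$.

*Main step:* return the union of all connected sets $X$ with $|X|\le L$ that fit on some $E\subset N(X)$ satisfying

$$|Q|\le\lambda|N(Q)\cap E|\quad\text{for all }Q\subset X. \tag{16}$$

This requires $O(nd^{L-1})$ tests. Iterate (3) from $U^{(0)}=0$. The resulting variables $U^{(j)}$ increase in law, so we may define

$$\rho_{\rm loc}(\lambda)=\lim_{j\to\infty}\Pr\big(U_1^{(j)}+\dots+U_\ell^{(j)}>1\big).$$

**Theorem 2.5** *Under (A1)–(A4) and (P), Algorithm 2 attains any fraction smaller than $\rho_{\rm loc}(\lambda)$ if the constant $L$ is large enough.*

*Proof* The expected number of connected sets of size at most $L$ with exactly $t$ voxels outside $S$ is $O(kd^t)$. Condition (16) gives $\phi(X,E)\ge(1/\lambda-\kappa)t$. By (F1) and (9), such a set fits on $E$ with conditional probability at most $d^{-\beta(1/\lambda-\kappa)t+o(1)}$. Since $\beta(1/\lambda-\kappa)>1$, only $o(k)$ false voxels are returned.

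Now root the neighbourhood of a particle at that particle, and suppose that it is a tree up to ray generation $j+1$. Give a set $X$ of its particles the value $\lambda|E|-|X|$, where $E$ consists of the rays of generation at most $j$ whose particles all lie in $X$. Maximize this value from the leaves upwards.

Let $Y$ be the loss caused by forcing a particle into $X$. Let $U$ be the gain in the subtree of a ray when its parent is put into $X$. These quantities obey (3), with $U=0$ in generation $j+1$. Thus the root belongs to every maximizer if its rays have $U_1+\dots+U_\ell>1$.

A maximizer satisfies (16), since deleting $Q$ cannot increase its value. So does its component containing the root. That component has at most $L$ elements with probability arbitrarily close to one when $L$ is large. Local convergence and (F2) complete the proof. ∎

## 3. The recovery limit for fixed matrices

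We now drop (P). The matrices are arbitrary subject to (A1) and (A2), so ordinary line sums are included. We assume $\kappa=1$ and use the randomness of the intensities in place of that of the matrix. Put

$$r_j=(\ell-2)j+1,\qquad\delta=1-(\ell-2)\beta.$$

A connected set $X$ of $j$ voxels is *plain* if $|N(X)|=r_j+j$ and no voxel outside $X$ has all its rays in $N(X)$. The first condition says that its voxel–ray incidence graph is a tree. Connected subsets of plain sets are plain.

Let $H\subset S$ be chosen independently of the intensities and the noise, and let $x^H$ be the restriction of $x^*$ to $H$. We write $Z_H(X)$ for the sum (6) with $E=N(X)$ and with $b$ replaced by $b^H=\mathbf Ax^H+\sigma z$.

**Proposition 3.1** *Assume (A1)–(A4) with $\kappa=1$, and fix $j$.*

(i) *There are $O(nd^{j-1})$ connected sets of $j$ voxels, of which $O(nd^{j-2})$ are not plain.*

(ii) *Let $X$ be plain of size $j$. Let $s$ be the number of voxels of $H$ on at least two rays of $N(X)$, and $\nu$ the number of components of $H$ contained in $X$. Then*

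$$\mathbb E[Z_H(X)\mid H]=O\big(\sigma^{r_j-(\ell-2)s-\nu}\big).$$

*If some ray of $N(X)$ misses $H$, this expectation is smaller than every power of $1/d$.*

(iii) *For fixed $\mu$, the plain sets of size $j$ with given $s$ and $\nu$ contribute*

$$O\big(k\,d^{\,\delta(j-s)-\beta(1-\nu)}\big) \tag{17}$$

*to $\mathbb E\sum_XZ_H(X)$.*

*Proof* (i) Build the set by adding each voxel on an earlier ray, with $O(d)$ choices per step. If the set has too few rays, some voxel lies on two earlier rays and has only $O(1)$ choices.

Suppose that an outside voxel $u$ has all its rays in $N(X)$, and consider the step at which the last one appears. The voxel added at this step shares only one ray with $u$. So $u$ lies on $\ell-1\ge2$ earlier rays and has $O(1)$ choices. The added voxel is the intersection of an earlier ray with a new ray through $u$, and again has $O(1)$ choices.

(ii) Fix one of the $O(\sigma^{-j})$ vectors $x\in\Gamma^X$. A ray of $N(X)$ that misses $H$ contributes a factor of expectation $O(e^{-a\alpha/\sigma})$. This proves the last statement.

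Otherwise, choose $v_1,\dots,v_p\in H$ successively, each covering at least one new ray of $N(X)$, until all are covered. Whenever possible, choose a particle covering fewer than $\ell$ new rays.

Suppose that we are forced to choose a particle covering $\ell$ new rays. Its neighbours in $H$ also cover a new ray, and hence cover $\ell$ new rays. By induction, all rays of its component lie in $N(X)$ and are still uncovered. Since $X$ is plain, this component is contained in $X$. Such a step therefore occurs at most $\nu$ times. At most $s$ of the chosen particles cover more than one new ray. It follows that

$$p\ge r_j+j-(\ell-2)s-\nu.$$

For each $v_l$, select a ray that it newly covers. The resulting $p\times p$ submatrix of $\mathbf A$ is triangular, with diagonal entries at least $a$. Given the noise and the other intensities, the $p$ selected entries of $b^H$ thus have a bounded joint density. Each term of $Z_H(X)$ has expectation $O(\sigma^p)$, as required.

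(iii) Only $O(1)$ voxels lie on two rays of $N(X)$. The probability that at least $s$ of them belong to $S$ is $O(d^{-s})$. Now combine (i) and (ii). ∎

The next result turns these local estimates into a bound for all reconstructions.

**Proposition 3.2** *Assume (A1)–(A4) with $\kappa=1$, allowing any $\mu=O(1)$ with $k\to\infty$. Fix $j$, and suppose that $g=d^j(\mu\sigma)^{r_j}$ is at least a fixed positive power of $d$. Mark each voxel independently with probability $1/2$. Let $H$ be the union of the plain components of size $j$ in the set of marked particles.*

*Let $W_0$ and $W_1$ be the sums of $Z_H(X)$ over the plain sets of size $j$ that miss $H$ and meet $H$, respectively. If*

$$\mathbb EW_0=O(kg)\quad\text{and}\quad\mathbb EW_1=O(k), \tag{18}$$

*then $\mathbb E|\hat S\cap H|=o(k)$ for every reconstruction with $|\hat S|\le kd^{o(1)}$.*

*Proof* Reveal the marks, the vector $x^*-x^H$ and the set $N(H)$. This also reveals the number $h$ of components of $H$. Conditionally, $H$ is uniform on some family $\mathcal F$, because supports of equal size have equal prior probability. Its intensities keep their original law.

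Write $r=r_j$. We claim that

$$|\mathcal F|\ge e^{-(\ell+2)k}(d^j\mu^r)^h. \tag{19}$$

Adding $jh$ voxels to a support multiplies its probability by at most $(2\mu/d)^{jh}$. Sum over the possible marks, sets $S\setminus H$ and sets $N(H)$. The probability that (19) fails while $jh\le2k$ is at most

$$e^{-(\ell+2)k}4^k\sum_h\binom{m}{(r+j)h}\mu^{(r+j)h}\le e^{-(\ell+2)k}4^ke^{\mu m}.$$

This tends to zero because $\mu m=\ell k$.

Condition also on the noise outside $N(H)$. The remaining data are the entries of $b^H$ on $N(H)$. Apply Proposition 2.2 with

$$q=\prod_{i\in N(H)}\tfrac12e^{-|b_i^H|}\ge e^{-O(k)},$$

and with the $d^{o(k)}$ cells given by the intersection of the support with $\hat S$. Let $R=H\cap\hat S$. By (7),

$$d^{-o(k)}\le\frac{\sigma^{-rh}}{|\mathcal F|}\sum_{\substack{H'\in\mathcal F\\ H'\supset R}}\ \prod_{X\text{ component of }H'}Z_H(X).$$

Each such $H'$ has $h$ components, of which at least $|R|/j$ meet $H$. By (19), the right side is at most

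$$e^{O(k)}g^{-h}\sum_{|R|/j\le l\le h}\frac{W_1^{\,l}\,W_0^{\,h-l}}{l!\,(h-l)!}.$$

Markov's inequality gives $W_0\le kg\log d$ and $W_1\le k\log d$. The last expression is therefore at most $d^{o(k)}g^{-|R|/j}$, and so $|R|=o(k)$. The same holds in expectation, since $|R|\le|S|$ and $|S|/k$ is uniformly integrable. ∎

**Algorithm 3** Component verification

*Initialization:* an integer $L\ge0$.

*Main step:* call a plain set $X$ with $|X|\le L$ a *candidate* if it fits on $N(X)$. Return the union of the candidates that are minimal under inclusion.

For fixed $L$, this takes polynomial time. Put

$$p_j=\frac{\ell\mu\,\big(\mu((\ell-1)j+1)\big)^{j-2}}{(j-1)!}\,e^{-\mu((\ell-1)j+1)}. \tag{20}$$

This is the classical total-size distribution of a branching process with Poisson($\ell\mu$) offspring at the root and Poisson($(\ell-1)\mu$) offspring afterwards. By local convergence, it is the limiting fraction of particles in components of size $j$.

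**Theorem 3.3** *Suppose that (A1)–(A4) hold with $\kappa=1$.*

(i) *Let $\mu$ be fixed, let $\beta<1/(\ell-2)$, and suppose that $\beta/\delta$ is not an integer. Put $L=\lfloor\beta/\delta\rfloor$. The recovery limit is*

$$p_1+\dots+p_L,$$

*and Algorithm 3 attains it.*

(ii) *Let $\mu=d^{-\eta+o(1)}\to0$ with $0\le\eta<1$. If $\eta+\beta>1/(\ell-1)$, Algorithm 3 with $L=1$ attains the fraction $1$. If $\eta+\beta<1/(\ell-1)$, the recovery limit is $0$.*

*Proof* (i) First take $H=S$. By (17) with $\nu=0$ and (F1), the expected number of candidates containing no component of $S$ is at most

$$kd^{\,\delta L-\beta+o(1)}=o(k).$$

By (F2), the expected number of candidates containing a component that fails to fit is also $o(k)$. Every other minimal candidate is a component of $S$.

Conversely, all but $o(k)$ components of size at most $L$ are plain and fit, by Proposition 3.1(i) and (F2). Such a component is minimal unless it contains one of the candidates counted first. Components are disjoint, so only $o(k)$ of them are lost. Thus the stated fraction is attained.

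For the upper bound, use Proposition 3.2 with $j=L+1$. Here $g$ is a constant multiple of $d^\gamma$, where $\gamma=\delta j-\beta\in(0,\delta)$. The plain sets of size $j$ are of three kinds.

- A set missing $H$ has $\nu=0$, and its exponent in (17) is at most $\gamma$.
- A set that meets $H$ but is not a component of $H$ has $\nu=0$ and $s\ge1$. Its exponent is negative.
- A component of $H$ has $\nu=1$ and $s\ge j$. Its exponent is at most zero.

Hence (18) holds, and $\mathbb E|\hat S\cap H|=o(k)$.

Let $S'$ be the union of the components of $S$ of size at least $j$, and let $\varepsilon>0$. By local convergence and Proposition 3.1(i), there is a constant $B$ with the following property. In expectation, all but $\varepsilon k$ particles of $S'$ lie in a plain subset of $S$ of size $j$ whose rays carry at most $B$ particles. Given $S$, each such particle belongs to $H$ with probability at least $2^{-B}$. The marks are independent of $S$ and $\hat S$, so

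$$\mathbb E|\hat S\cap S'|\le\varepsilon k+2^B\,\mathbb E|\hat S\cap H|.$$

As $\varepsilon$ is arbitrary, $|\hat S\cap S'|=o(k)$. This proves the upper bound.

(ii) Take $j=1$, so that

$$g=d(\mu\sigma)^{\ell-1}=d^{\,1-(\ell-1)(\eta+\beta)+o(1)}.$$

Let $H$ be either $S$ or the set in Proposition 3.2. A voxel outside $H$ has $s=\nu=0$, and all its rays contain another particle with probability at most $\mu^\ell$. By Proposition 3.1(ii), such voxels contribute

$$O(n\mu^\ell\sigma^{\ell-1})=O(kg)$$

to $\mathbb E\sum_vZ_H(\{v\})$. The voxels of $H$ contribute $O(k)$.

If $\eta+\beta>1/(\ell-1)$, then (F1) shows that there are $o(k)$ false candidates. All but $o(k)$ particles are isolated, and (F2) shows that all but $o(k)$ of those are returned.

If $\eta+\beta<1/(\ell-1)$, then Proposition 3.2 applies. Each isolated particle belongs to $H$ with probability $1/2$, independently of $\hat S$. Hence $|\hat S\cap S|=o(k)$. ∎

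## 4. Application – three orthogonal projections

We return to the geometry of [11], where $\ell=3$, $n=d^3$ and $k=\mu d^2$.

**Corollary 4.1** *Assume (A2)–(A4), with intensities having a bounded density.*

(i) *Let $\beta\le1/2$ and $k=d^\zeta$, $1<\zeta<2$. The recovery limit is $1$ if $\zeta<3/2+\beta$, and $0$ if $\zeta>3/2+\beta$.*

(ii) *Let $\mu$ be fixed, and let $L/(L+1)<\beta<(L+1)/(L+2)$ for an integer $L\ge0$. The recovery limit is the sum of the first $L$ terms of*

$$\sum_{j\ge1}p_j=e^{-3\mu}+3\mu e^{-5\mu}+\tfrac{21}2\mu^2e^{-7\mu}+\cdots.$$

(iii) *For fixed $\mu\le1/2$ and $\beta\ge1$, the recovery limit is $1$.*

*In (i)–(iii), every fraction below the limit is attained in polynomial time.*

(iv) *Assume also (P), fix $\mu$, and let $\beta\to\infty$ through values for which $\theta$ is regular. The recovery limit tends to $1$ if $\mu<\mu^*=2.7538\ldots$, and stays bounded away from $1$ if $\mu>\mu^*$. If $\mu<2.4554\ldots$, every fraction below $1$ is attained in polynomial time once $\beta$ is large enough.*

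*Proof* Statements (i) and (ii) specialize Theorem 3.3. For (iii), add independent Gaussian noise to lower $\beta$ to a value just below $1$, and use (ii). The branching process dies out when $2\mu\le1$, so $\sum_jp_j=1$.

For (iv), we have $\theta\uparrow1$. We use the orientability theorem [7,8] for the random 3-uniform hypergraph with $m$ vertices and $\mu m/3$ edges. If $\mu<\mu^*$, then with probability tending to one no vertex set contains more edges than vertices. If $\mu>\mu^*$, the 2-core has an excess of edges proportional to $m$. This hypergraph has the same local limit as ours, and hence the same $\Phi$.

For $\mu>\mu^*$, it follows that $\rho(\theta)\le1-\Phi(1)<1$.

For $\mu<\mu^*$, suppose that $\rho(\theta)\le1-\varepsilon$ for some $\theta$ arbitrarily close to $1$. In the random hypergraph, a maximizer $T$ of $f_\theta$ then satisfies

$$|N(T)|\ge|T|\ge\max\{\theta|N(T)|,\ \varepsilon k-o(k)\}.$$

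Add random edges up to a fixed density between $\mu$ and $\mu^*$. At least $ck$ of them fall inside $N(T)$, where $c>0$ does not depend on $\theta$. For $\theta$ close to $1$, this contradicts orientability.

Finally, at $\lambda=1$ the variables $U^{(j)}$ take values in $\{0,1\}$. The probabilities $u_j=\Pr(U^{(j)}=0)$ satisfy $u_0=1$ and $u_{j+1}=1-e^{-\mu u_j^2}$. They tend to zero if

$$\mu<\min_{0<u<1}\frac{-\log(1-u)}{u^2}=2.4554\ldots.$$

For fixed $j$, the law of $U^{(j)}$ is continuous in $\lambda$. Hence $\rho_{\rm loc}(\lambda)\to1$ as $\lambda\uparrow1$, and Theorem 2.5 applies. ∎

*Remark 1* Theorem 3.3(ii), with $\eta=0$, covers the particle number $3d^2/(4\log(d/3))$ taken from [11]. For varying intensities and $d\to\infty$, almost all these particles can be located if $\beta>1/2$, and almost none if $\beta<1/2$.

*Remark 2* Corollary 4.1(i)–(iii) holds with or without perturbation. In those ranges, perturbing the matrix does not change the recovery limit. At constant density, recovery is also not all-or-nothing. At $\mu=0.05$, for example, the limit jumps from $0$ to about $86\%$ at $\beta=1/2$, and to about $98\%$ at $\beta=2/3$.

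*Remark 3* Three questions are not settled here. We do not know the limit for unperturbed matrices when $\beta\ge1/(\ell-2)$ and $\mu>1/(\ell-1)$. We do not know whether the limit in Theorem 2.4 can always be approached in polynomial time. Nor do we know how close the thresholded Cimmino iteration of [11] comes to these limits.

## References

[1] V. Anantharam and J. Salez, *The densest subgraph problem in sparse random graphs*, Ann. Appl. Probab. 26 (2016), pp. 305–327.

[2] Y. Chaabouni and D. Gamarnik, *The price of sparsity: Sufficient conditions for sparse recovery using sparse and sparsified measurements*, arXiv:2509.01809 (2025).

[3] P. Delgosha and V. Anantharam, *Load balancing in hypergraphs*, J. Stat. Phys. 173 (2018), pp. 546–625.

[4] J. Ding and H. Du, *Matching recovery threshold for correlated random graphs*, Ann. Statist. 51 (2023), pp. 1718–1743.

[5] H. Du, *Optimal recovery of correlated Erdős–Rényi graphs*, preprint (2025).

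[6] G. Elsinga, F. Scarano, B. Wieneke, and B. van Oudheusden, *Tomographic particle image velocimetry*, Exp. Fluids 41 (2006), pp. 933–947.

[7] N. Fountoulakis and K. Panagiotou, *Sharp load thresholds for cuckoo hashing*, Random Structures Algorithms 41 (2012), pp. 306–333.

[8] A. Frieze and P. Melsted, *Maximum matchings in random bipartite graphs and the space utilization of cuckoo hash tables*, Random Structures Algorithms 41 (2012), pp. 334–364.

[9] B. Hajek, *Performance of global load balancing by local adjustment*, IEEE Trans. Inform. Theory 36 (1990), pp. 1398–1414.

[10] J.S. Jørgensen and E.Y. Sidky, *How little data is enough? Phase-diagram analysis of sparsity-regularized X-ray CT*, arXiv:1412.6833 (2014).

[11] A. Nicola, S. Petra, C. Popa, and C. Schnörr, *A general extending and constraining procedure for linear iterative methods*, Int. J. Comput. Math. (2011), doi:10.1080/00207160.2011.634002.

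[12] S. Petra and C. Schnörr, *TomoPIV meets compressed sensing*, Pure Math. Appl. 20 (2009), pp. 49–76.

[13] S. Petra and C. Schnörr, *Average case recovery analysis of tomographic compressive sensing*, Linear Algebra Appl. 441 (2014), pp. 168–198.

[14] S. Petra, C. Schnörr, and A. Schröder, *Critical parameter values and reconstruction properties of discrete tomography: Application to experimental fluid dynamics*, Fund. Inform. 125 (2013), pp. 285–312.

[15] G. Reeves, J. Xu, and I. Zadik, *The all-or-nothing phenomenon in sparse linear regression*, arXiv:1903.05046 (2019).

[16] S. Sarvotham, D. Baron, and R.G. Baraniuk, *Sudocodes – fast measurement and reconstruction of sparse signals*, Proc. IEEE Int. Symp. Inform. Theory (2006), pp. 2804–2808.

[17] W. Wang, M.J. Wainwright, and K. Ramchandran, *Information-theoretic limits on sparse signal recovery: Dense versus sparse measurement matrices*, IEEE Trans. Inform. Theory 56 (2010), pp. 2967–2979.

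[18] F. Zhang and H.D. Pfister, *Verification decoding of high-rate LDPC codes with applications in compressed sensing*, IEEE Trans. Inform. Theory 58 (2012), pp. 5042–5058.
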